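\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Lower Bound in Decentralized Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training is limited by gradient noise and by the distance between workers. Lu and De Sa quantified both limits with a tight lower bound for smooth non-convex problems. In this paper, we give a short, self-contained proof of their theorem. The main ingredient is the hard function $\sum_k(2\sin x^{(k-1)}+\sin x^{(k)})^3$. Each of its partial derivatives is a cosine times a sum of squares, and every property we need follows in a few lines. One instance built from it gives both terms of the bound, with explicit constants, for every number of workers and every diameter.
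\end{abstract}

\section{Introduction}
Workers that train a model together must average out the noise in their gradients and pass what they learn across a network. Lu and De Sa \cite{lu} determined the cost of these two tasks. Consider $n$ workers on a graph of diameter $D$, each drawing $B$ stochastic gradients of variance $\sigma^2$ per iteration. Their main theorem states that finding an $\epsilon$-stationary point of an $L$-smooth loss with initial gap $\Delta$ takes
\begin{equation}\label{eq:omega}
\Omega\left(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta LD}{\epsilon^2}\right)
\end{equation}
iterations in the worst case. They also give a matching algorithm, which we do not revisit.

\textbf{Where the difficulty lies.}
The proof needs a \emph{zero-chain}, a function whose gradients reveal coordinates one at a time. Its gradient must also stay large until the last coordinate is revealed. The proof in \cite{lu} imports the chain of Carmon et al.\ \cite{carmon}, in which consecutive coordinates $a,b$ are linked by
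\begin{equation}\label{eq:old}
\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).
\end{equation}
Here $\Phi$ is a Gaussian integral, and $\Psi(a)$ equals $\exp(1-(2a-1)^{-2})$ for $a>1/2$ and zero otherwise. The estimates on this function are quoted from \cite{arjevani}, which draws on several lemmas of \cite{carmon}. The two terms of \eqref{eq:omega} are then proved on separate instances.

This leads us to ask: \textit{Can the whole bound, including the analysis of the hard function, be proved by one short argument?} We show that it can (Table~\ref{tab}).

\begin{itemize}[nosep,leftmargin=12pt]
\item In Section~\ref{sec:lower}, we state the theorem with explicit constants and replace \eqref{eq:old} by $(2\sin a+\sin b)^3$.
\item In Appendix~\ref{app:thm}, we prove the theorem on a single instance, using only differentiation, induction and Markov's inequality.
\item In Appendix~\ref{app:cor}, we read off the gossip bound of \cite{lu} from the same instance.
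\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of \eqref{eq:omega}.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Lu and De Sa \cite{lu} & This paper\\
\midrule
Link of the chain & Equation \eqref{eq:old} & $(2\sin a+\sin b)^3$\\
Properties of the chain & Quoted from \cite{arjevani,carmon} & Proved in Lemma~\ref{lem:chain}\\
Instances and rescalings & Two & One\\
Graph & Complete graph, then two cases in $D$ & One formula for all $n,D$\\
Probability & Filtration and Chernoff bound & Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Lower Bounds in Decentralized Training.}
Giving the odd and even links of a chain to different workers goes back to convex lower bounds \cite{as,scaman}. Sun and Hong \cite{sun} do this for a non-convex chain on the outer thirds of a path, and Lu and De Sa \cite{lu} treat stochastic gradients and all pairs $(n,D)$. We use the same split. Later extensions to general gossip matrices \cite{yuan} and time-varying networks \cite{huang} keep both the link \eqref{eq:old} and the two separate instances.

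\textbf{Zero-Chains.}
The framework is due to Carmon et al.\ \cite{carmon}, following Nesterov \cite{nesterov}. From \cite{carmon} we also take the strategy for showing that a gradient is large: make the two links at a coordinate contribute with the same sign, then inspect the first small coordinate. Other chains are known. Sun and Hong \cite{sun} keep the form \eqref{eq:old} with an arctangent and a one-sided Gaussian gate, and Peng et al.\ \cite{peng} keep it with piecewise quadratics. Pan et al.\ \cite{pan} smooth a minimum that involves a threshold function. All three are assembled from piecewise-defined functions, while ours is one trigonometric polynomial. Using a sine to confine a variable to an interval is a classical device \cite{box}, but to our knowledge the chain itself is new.

\textbf{Stochastic Oracles.}
Our oracle, which hides the next coordinate behind a Bernoulli variable, is that of Arjevani et al.\ \cite{arjevani}. Counting the Bernoulli successes and applying Markov's inequality, in place of a Chernoff bound, also appears in Zhou's work on minimax problems \cite{zhou}.

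\section{Setting}
We work in the model of \cite{lu} and keep its three layers. We write $x^{(k)}$ for the $k$-th coordinate of a vector $x$.

\subsection{Application Layer}
\textbf{Function class.} Worker $i\in[n]$ has a loss $f_i:\R^d\to\R$, and the objective is $f=\frac1n\sum_if_i$. We write $f\in\mathcal F_{\Delta,L}$ if every $f_i$ is $L$-smooth (has an $L$-Lipschitz gradient) and $f(0)-\inf f\le\Delta$. The dimension is unrestricted.

\textbf{Oracle class.} A query $x$ by worker $i$ receives the answer $g_i(x,z)$, where $z$ is drawn independently for each query. The family $O=\{g_i\}$ belongs to $\mathcal O_{\sigma^2}$ if, for all $i$ and $x$,
\[
\E\, g_i(x,z)=\nabla f_i(x),\qquad \E\|g_i(x,z)-\nabla f_i(x)\|^2\le\sigma^2 .
\]

\subsection{Protocol Layer}
\textbf{Algorithm class.} An algorithm in $\mathcal A_B$, possibly randomized, runs in synchronous iterations $t=0,1,\dots$. Worker $i$ holds a model $x_{t,i}$, with $x_{0,i}=0$. Let $S_{t,i}$ be the set of coordinates that are non-zero in some $x_{s,j}$, where $s\le t$ and $j$ is $i$ or a neighbor of $i$. The algorithm must be \emph{zero-respecting}:
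\begin{itemize}[nosep,leftmargin=12pt]
\item In iteration $t$, worker $i$ makes at most $B$ queries, each supported in $S_{t,i}$.
\item Each non-zero coordinate of $x_{t+1,i}$ lies in $S_{t,i}$ or is non-zero in an answer to one of these queries.
\end{itemize}
The output $\hat x_t$ is any linear combination of $x_{t,1},\dots,x_{t,n}$.

\textbf{Gossip.} A gossip matrix $W$ is doubly stochastic, with off-diagonal entries supported on the edges of the graph. Let $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$, where $\lambda_i$ is its $i$-th largest eigenvalue. The subclass $\mathcal A_{B,W}\subset\mathcal A_B$ consists of the algorithms that communicate only by averaging with $W$.

\subsection{Topology Layer}
The class $\mathcal G_{n,D}$ consists of the connected graphs on $[n]$ with diameter exactly $D$. We write $\dist$ for graph distance.

\subsection{Complexity Measure}
The iteration complexity of $A$ on an instance $(f,O,G)$ is
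\[
T_\epsilon(A,f,O,G)=\min\{t:\ \E\|\nabla f(\hat x_t)\|\le\epsilon\},\qquad\min\emptyset=\infty .
\]

\section{Lower Bound}\label{sec:lower}
\subsection{Lower Bound for Arbitrary Protocol}
The following is Theorem 1 of \cite{lu} with its constants made explicit.

\begin{theorem}\label{thm}
Let $\Delta,L,\sigma>0$, $n,B\in\mathbb N^+$, $D\in\{1,\dots,n-1\}$ and $0<\epsilon\le\sqrt{\Delta L}/432$. There exist $f\in\mathcal F_{\Delta,L}$, $O\in\mathcal O_{\sigma^2}$ and $G\in\mathcal G_{n,D}$ such that every $A\in\mathcal A_B$ satisfies
\[
T_\epsilon(A,f,O,G)>\frac{\Delta L}{(216\epsilon)^2}\,\max\left\{\frac{\sigma^2}{nB(144\epsilon)^2},\ \frac D{10}\right\}
=\Omega\left(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta LD}{\epsilon^2}\right).
\]
\end{theorem}

\textbf{Range of the parameters.}
A condition $\epsilon=O(\sqrt{\Delta L})$ is necessary, because $\|\nabla f(0)\|^2\le2\Delta L$ for every $f\in\mathcal F_{\Delta,L}$. It is implicit in \cite{lu}, where the chain for the communication term has length $\lfloor\Delta L/(12\cdot152\cdot(12\epsilon)^2)\rfloor$. That length is zero when $\epsilon>\sqrt{\Delta L}/512$, so our range contains the range of the original proof.

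\textbf{The hard function.}
For $x\in\R^T$, adopt the convention $x^{(0)}=\pi/2$ and define
\begin{equation}\label{eq:F}
F(x)=\sum_{k=1}^Tu_k^3,\qquad u_k=2\sin x^{(k-1)}+\sin x^{(k)} .
\end{equation}
We call $u_k^3$ the $k$-th \emph{link}. Each part of the formula has a purpose. The sines keep a link and its derivatives bounded. The derivative of a cube is a square, so two adjacent links never cancel, and a link whose coordinates are both zero reveals nothing. The factor $2$ keeps $u_k$ away from zero when a large sine is followed by a smaller one. The complete proof is in Appendix~\ref{app:thm}.

\subsection{Lower Bound for Decentralized Protocol}
Taking $D=n-1$ recovers Corollary 1 of \cite{lu}.

\begin{corollary}\label{cor}
Let $n\ge2$, and let $\Delta,L,\sigma,B,\epsilon$ be as in Theorem~\ref{thm}. There exist $f\in\mathcal F_{\Delta,L}$, $O\in\mathcal O_{\sigma^2}$, $G\in\mathcal G_{n,n-1}$ and a gossip matrix $W$ with $\lambda=\cos(\pi/n)$ such that every $A\in\mathcal A_{B,W}$ satisfies
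\[
T_\epsilon(A,f,O,G)=\Omega\left(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta L}{\epsilon^2\sqrt{1-\lambda}}\right).
\]
\end{corollary}

\section{Conclusion}
We have reproved the lower bound of Lu and De Sa from first principles. A sum of cubes replaces the standard hard function, and one instance accounts for both sampling and communication. The chain does not depend on the network, so it may also shorten other lower bounds for zero-respecting algorithms.

\appendix
\section{Technical Proof}
\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\textbf{(Step 1) The chain.}
The \emph{progress} $\prog(x)$ of $x\in\R^T$ is the largest $k\ge1$ with $x^{(k)}\ne0$, and $\prog(0)=0$. Split \eqref{eq:F} as $F=F_0+F_1$, where $F_c$ is the sum of the links with $k\equiv c\pmod 2$.

\begin{lemma}\label{lem:chain}
For every $T\ge1$ and $x\in\R^T$:
\begin{enumerate}[nosep,label=(\alph*)]
\item If $x^{(T)}=0$, then $\|\nabla F(x)\|>1$.
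\item If $\prog(x)<k\le T$, then $\partial_kF_c(x)$ equals $12\sin^2x^{(k-1)}$ when $k\equiv c\pmod2$, and $0$ otherwise.
\item $F(0)-\inf F\le27T$, and $F_0$ and $F_1$ are $144$-smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $u_{T+1}=0$. Only links $k$ and $k+1$ involve $x^{(k)}$, and they give the two terms of
\begin{equation}\label{eq:grad}
\partial_kF(x)=\left(3u_k^2+6u_{k+1}^2\right)\cos x^{(k)} .
\end{equation}

(a) Let $k$ be the first index with $|\sin x^{(k)}|\le1/\sqrt2$. Since $x^{(0)}=\pi/2$ and $x^{(T)}=0$, we have $1\le k\le T$. Then $|\cos x^{(k)}|\ge1/\sqrt2$ and $|u_k|\ge2/\sqrt2-1/\sqrt2=1/\sqrt2$. Hence $|\partial_kF(x)|\ge3/(2\sqrt2)>1$.

(b) Here $\cos x^{(k)}=1$, $u_k=2\sin x^{(k-1)}$ and $u_{k+1}=0$. So in \eqref{eq:grad}, link $k$ contributes $12\sin^2x^{(k-1)}$ and link $k+1$ contributes nothing.

(c) We have $F(0)=8$. Since $u_1\ge1$ and $|u_k|\le3$, we also have $F\ge1-27(T-1)$, which gives the first claim. Next, $\|\nabla u_k\|^2\le5$ and $\|\nabla^2u_k\|\le2$, so
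\[
\|\nabla^2(u_k^3)\|=\|6u_k\nabla u_k\nabla u_k^\top+3u_k^2\nabla^2u_k\|\le18\cdot5+27\cdot2=144 .
\]
Links of equal parity involve disjoint coordinates, so $\nabla^2F_c$ is block diagonal and obeys the same bound.
\end{proof}

\textbf{(Step 2) The instance.}

\emph{Graph.} Give worker $i$ the level $\lfloor(i-1)D/(n-1)\rfloor$, and join two workers when their levels differ by at most one. Since $D\le n-1$, all the levels $0,\dots,D$ are occupied, so this graph $G$ has diameter $D$.

Let $m=\lceil n/3\rceil$. Let $I_1$ be the first $m$ workers and $I_0$ the last $m$. An index in $I_0$ exceeds an index in $I_1$ by at least $n+1-2m\ge(n-1)/3>0$. The two groups are therefore disjoint, and their distance is at least
\[
r=\max\{1,\lfloor D/3\rfloor\}\ge D/5 .
\]
We say that the workers in $I_c$ \emph{own} the indices $k\equiv c\pmod2$.

\emph{Losses.} Put $K=\Delta L/(216\epsilon)^2\ge4$, $T=\lfloor K\rfloor$ and $\gamma=864\epsilon/L$. On $\R^T$, define
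\[
f_i(x)=\frac nm\cdot2\epsilon\gamma\,F_c(x/\gamma)\quad\text{for }i\in I_c,\qquad f_i=0\quad\text{for }i\notin I_0\cup I_1 .
\]
Then $f(x)=2\epsilon\gamma F(x/\gamma)$. By Lemma~\ref{lem:chain}(c) and $n/m\le3$, each $f_i$ is smooth with constant $6\epsilon\cdot144/\gamma=L$, and
\[
f(0)-\inf f\le54\epsilon\gamma T=(216\epsilon)^2T/L\le\Delta .
\]
Thus $f\in\mathcal F_{\Delta,L}$. By Lemma~\ref{lem:chain}(a),
\begin{equation}\label{eq:large}
\prog(x)<T\quad\Longrightarrow\quad\|\nabla f(x)\|>2\epsilon .
\end{equation}

\emph{Oracles.} Let $z\sim\mathrm{Bernoulli}(p)$, where $1/p=1+\sigma^2/(72\epsilon)^2$. Obtain $g_i(x,z)$ from $\nabla f_i(x)$ by multiplying all coordinates beyond $\prog(x)$ by $z/p$. This estimator is unbiased. By Lemma~\ref{lem:chain}(b), the only such coordinate that can be non-zero is $\prog(x)+1$. It vanishes unless $i$ owns that index, and in $\nabla f_i(x)$ its size is at most $6\epsilon\cdot12=72\epsilon$. The variance is therefore at most $(72\epsilon)^2(1/p-1)=\sigma^2$, so $O\in\mathcal O_{\sigma^2}$. It also follows that, for every $k\ge0$,
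\begin{equation}\label{eq:step}
\prog(x)\le k\quad\Longrightarrow\quad
\prog(g_i(x,z))\le
\begin{cases}
k+1&\text{if $z=1$ and $i$ owns $k+1$,}\\
k&\text{otherwise.}
\end{cases}
\end{equation}

\textbf{(Step 3) The speed of progress.}
By \eqref{eq:step}, each new coordinate needs a successful draw, and the two groups must take turns. To make this precise, fix $A\in\mathcal A_B$. Draw in advance one variable $z$ for each of the $nB$ possible queries in each iteration. Let $N_t$ count those equal to $1$ in iterations $0,\dots,t-1$, so that $\E N_t=nBpt$.

\begin{lemma}\label{lem:speed}
For every $t\ge0$, $\prog(\hat x_t)\le\min\{N_t,\lceil t/r\rceil\}$.
\end{lemma}

\begin{proof}
A model inherits its non-zero coordinates from its worker's latest answers or from older models at distance at most one. By induction on $t$, each non-zero coordinate of $x_{t,i}$ was thus non-zero in an answer to some worker $j$ in an iteration $s\le t-1-\dist(i,j)$. For queries this gives:
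\begin{itemize}
\item[$(*)$] Each non-zero coordinate of a query by worker $i$ in iteration $t$ was non-zero in an answer to some worker $j$ in an iteration $s<t$ with $s\le t-\dist(i,j)$.
\end{itemize}
Let $P_t$ be the largest progress of an answer before iteration $t$, or $0$ if there is none. Then $\hat x_t$ and all queries of iteration $t$ have progress at most $P_t$.

\emph{Sampling.} By \eqref{eq:step}, $P_t$ grows by at most one in an iteration, and only if some $z$ in that iteration equals $1$. Hence $P_t\le N_t$.

\emph{Communication.} Since $P_t$ is non-decreasing, it suffices to prove $P_{kr}\le k$ for all $k$. This holds for $k=0$. Assume it for $k$, and let $I$ be the group that owns $k+1$. We claim that in every iteration $t<(k+1)r$, answers have progress at most $k+1$ inside $I$ and at most $k$ outside $I$. This is true for $t<kr$, and we continue by induction on $t$.
\begin{itemize}[leftmargin=18pt]
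\item A worker in $I$ queries points of progress at most $k+1$, by $(*)$. It does not own $k+2$, so by \eqref{eq:step} its answers have progress at most $k+1$.
\item For a worker in the other group, the earlier answer in $(*)$ was received either outside $I$, or inside $I$ in an iteration $s\le t-r<kr$. Either way it has progress at most $k$, and hence so does the query. This worker does not own $k+1$, so its answers have progress at most $k$.
\end{itemize}
All remaining workers receive only zero vectors. This proves the claim, and with it $P_{(k+1)r}\le k+1$.
\end{proof}

\textbf{(Step 4) The bound.}
If $t\le(T-1)r$, then $\lceil t/r\rceil<T$. If $t\le T/(2nBp)$, then Markov's inequality gives $\mathbb P(N_t\ge T)\le1/2$. In either case Lemma~\ref{lem:speed} shows that $\prog(\hat x_t)<T$ with probability at least $1/2$, so $\E\|\nabla f(\hat x_t)\|>\epsilon$ by \eqref{eq:large}. Finally, $T-1\ge K-2\ge K/2$, $1/p\ge\sigma^2/(72\epsilon)^2$ and $r\ge D/5$. Therefore
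\[
T_\epsilon(A,f,O,G)>\max\left\{\frac T{2nBp},\ (T-1)r\right\}
\ge K\max\left\{\frac{\sigma^2}{nB(144\epsilon)^2},\ \frac D{10}\right\}.
\]
The maximum of two numbers is at least half their sum, which gives \eqref{eq:omega}. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
For $D=n-1$, the graph of Step 2 is the path. Let $W_{i,i+1}=W_{i+1,i}=1/2$ for $i<n$ and $W_{11}=W_{nn}=1/2$, with all other entries zero. For $j=0,\dots,n-1$, the vector with entries $\cos(\pi j(i-\frac12)/n)$ is an eigenvector of $W$ with eigenvalue $\cos(\pi j/n)$. Hence $\lambda=\cos(\pi/n)$ and $1-\lambda=2\sin^2(\pi/(2n))\ge2/n^2$. It follows that
\[
D\ge\frac n2\ge\frac1{\sqrt{2(1-\lambda)}} .
\]
Since $\mathcal A_{B,W}\subset\mathcal A_B$, Theorem~\ref{thm} gives the result. \qed

\end{document}
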